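# Nonparametric stochastic frontiers without smoothness: mean inefficiency in the normal–half-normal model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normal–half-normal stochastic frontier model when the frontier and both variance parameters are bounded but otherwise vary arbitrarily across firms. They may be irregular functions of the covariates or depend on unobserved variables. We show that one cross-section identifies mean inefficiency if the largest noise variance $\sigma_v^2$ lies below the smallest value of $\sigma^2=\sigma_u^2+\sigma_v^2$. This condition is sharp for open connected ranges of the variances. When separating bounds are known, mean inefficiency can be estimated at a polynomial rate that does not depend on the number of covariates. If $\sigma^2$ is a function of the covariates with a given modulus of continuity, and $\sigma_u/\sigma_v$ is only known to be at least $\lambda_0>0$, the minimax rate is $n^{-\alpha+o(1)}$ with $\alpha=\pi^{-1}\arccos\{1/(1+2\lambda_0^2)\}$. If both variances are such functions and are bounded away from zero, the rate is $n^{-1/2+o(1)}$. In both cases the frontier need only be bounded. When all three parameters vary unobserved, identification fails for exponential inefficiency and for nonlinear summaries such as the mean efficiency score.

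*JEL classification:* C13; C14; D24

*Keywords:* Stochastic frontier; Unobserved heterogeneity; Identification; Minimax rate

## 1. Introduction

A firm may produce less than its competitors because it wastes resources, because it is unlucky, or because it operates a different technology. Efficiency analysis aims to measure only the first of these. A measure of inefficiency is therefore useful to the extent that it survives differences between firms that the analyst has failed to model.

The stochastic frontier (SF) model of Aigner et al. (1977) and Meeusen and van den Broeck (1977) separates waste from luck through the shapes of their distributions. Its most common version has half-normal inefficiency and normal noise. Caudill et al. (1995) introduced heteroscedasticity, and Fan et al. (1996) left the frontier unspecified. Kumbhakar, Park, Simar and Tsionas (2007), henceforth KPST, let all three parameters be unknown functions of covariates $X\in\mathbb R^d$:

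$$Y=r(X)-u+v,\qquad u\mid X\sim|\mathcal N(0,\sigma_u^2(X))|,\qquad v\mid X\sim\mathcal N(0,\sigma_v^2(X)).\tag{1.1}$$

They estimated these functions by local likelihood. Moment methods and inference were later developed by Simar et al. (2017) and Parmeter et al. (2024).

In the banking data of KPST the local parameters vary widely, and the localized fit finds much less inefficiency than the parametric one. This raises a question that smoothing cannot answer: is the remaining inefficiency also heterogeneity, too irregular for the smoother or driven by variables missing from $X$? Local linear theory requires two derivatives of every parameter and gives the pointwise rate $n^{-2/(4+d)}$.

Existing work addresses parts of this question. Unobserved technological differences are usually handled with panel data or a parametric mixing law (Tsionas, 2002; Greene, 2005). Kneip et al. (2015), Florens et al. (2020) and Ben-Moshe and Genesove (2025) relax the error distributions, but keep a frontier that is a fixed function of observed inputs. Higher-order orthogonal estimating equations (Bonhomme et al., 2024) tolerate slowly converging estimates of the local parameters, but need consistent ones. For standard nonlinear functionals, minimax exponents tend to zero with the ratio of smoothness to dimension (Robins et al., 2009). One might expect that nothing can be learned once smoothness is dropped.

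We show that mean inefficiency can still be learned, at polynomial rates. We keep the two distributions in (1.1) and give each firm its own bounded, otherwise arbitrary, triple $(r,\sigma_u,\sigma_v)$. We obtain a sharp condition for identification and a dimension-free rate under that condition. When $\sigma^2$ is continuous in $X$ and $\sigma_u/\sigma_v$ is bounded below, we find the exact minimax exponent.

The mechanism lies in the lower tail. There the density of $Y$ is twice a $\mathcal N(r,\sigma^2)$ density, minus a term that decays like a normal density with variance $\sigma_v^2$. As a function of $y^2/2$, this tail is a Laplace transform. If the ranges of $\sigma_v^2$ and $\sigma^2$ are separated, its inverse transform is analytic on an interval, and a continuation from that interval recovers the mean frontier.

To pass from this argument to estimators we use the duality between linear estimators and moduli of continuity (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Polyanskiy and Wu (2019) combine this duality with complex analysis in other mixture problems.

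Section 2 states the model and the results. Section 3 constructs the estimators, Section 4 illustrates the conditions and exponents, and Section 5 concludes. Proofs are collected in Section 6.

## 2. Main results

### 2.1. The model

Write $\tau=\sigma_v^2$, $w=\sigma_u^2+\sigma_v^2$ and $\lambda=\sigma_u/\sigma_v$. A firm has type $\theta=(r,\tau,w)$, where $\tau=0$ is allowed. The pairs $(X_i,\theta_i)$ are i.i.d. with an unknown joint law. We observe only $(X_i,Y_i)$, $i=1,\dots,n$, where

$$Y_i=r_i-u_i+v_i,\qquad u_i=\sigma_{u,i}|Z_{1i}|,\qquad v_i=\sigma_{v,i}Z_{2i}.\tag{2.1}$$

The $Z_{ji}$ are independent standard normal variables, independent of the covariates and types. Cost frontiers are covered by changing the sign of $Y$.

Model (1.1) with measurable parameter functions is the case $\theta_i=\theta(X_i)$. We call it the *functional submodel*.

With $c_0=\sqrt{2/\pi}$, mean inefficiency is

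$$T=\mathrm E(u)=c_0\mathrm E(\sigma_u)=\mathrm E(r)-\mathrm E(Y).$$

For a class $\mathcal P$ of laws of $(X,\theta)$, let

$$\mathcal R_n(\mathcal P)=\inf_{\widehat T}\sup_{\mathcal P}\{\mathrm E(\widehat T-T)^2\}^{1/2}.$$

Our upper bounds hold in the general model (2.1). Our lower bounds hold already in the functional submodel with $X$ uniform on $[0,1]^d$. Throughout, $r_1<r_2$.

### 2.2. Identification

Call a law of $\theta$ *separated* if its support is compact and $\max\tau<\min w$ on that support. This does not restrict the dependence between the three coordinates.

**Theorem 2.1.**

(a) *Two separated laws of $\theta$ that give the same law of $Y$ have the same $\mathrm E(r)$ and the same $\mathrm E(u)$.*

(b) *Let $\mathcal O\subset\{(\tau,w):0<\tau<w\}$ be open and connected, with $\sup_{\mathcal O}\tau>\inf_{\mathcal O}w$. Then there are two laws with compact support in $[r_1,r_2]\times\mathcal O$ that give the same law of $Y$ and different values of $\mathrm E(u)$. No estimator of $T$ is uniformly consistent when types range over this set.*

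Thus, among compactly supported laws on $[r_1,r_2]\times\mathcal O$ with $\mathcal O$ open and connected, mean inefficiency is identified if and only if $\sup_{\mathcal O}\sigma_v^2\le\inf_{\mathcal O}\sigma^2$.

Part (a) also applies conditionally on $X=x$. It identifies $\mathrm E(r\mid X=x)$ and $\mathrm E(u\mid X=x)$ when separation holds among firms with those covariates.

The result is specific to the mean, and the distribution of inefficiency matters.

**Proposition 2.1.** *Fix a type with $\sigma_u=s_0>0$ and $\sigma_v>0$, and any neighbourhood of it.*

(a) *If $h$ is twice continuously differentiable and $h''(s_0)\ne0$, then $\mathrm Eh(\sigma_u)$ is not identified among laws supported in that neighbourhood.*

(b) *If $u$ is instead exponential with mean $\sigma_u$, then $\mathrm E(u)$ is not identified among these laws.*

Part (a) covers $\mathrm E(u^2)$ and the mean scores $\mathrm E(e^{\pm u})$.

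### 2.3. Estimation with arbitrary variances

For $\lambda_0>0$, define

$$\alpha(\lambda_0)=\frac1\pi\arccos\frac1{1+2\lambda_0^2}\in\Big(0,\frac12\Big).$$

**Theorem 2.2.** *Let $0<\bar\tau<\underline w\le\bar w$. Let $\mathcal P$ contain all laws of $(X,\theta)$ with*

$$\theta\in\mathcal B=[r_1,r_2]\times[0,\bar\tau]\times[\underline w,\bar w].$$

(a) *There are constants $\kappa,C>0$ and functions $\psi_n$, all depending only on $\mathcal B$, such that*

$$\sup_{\mathcal P}\mathrm E\Big[\frac1n\sum_{i=1}^n\ell(X_i)\psi_n(Y_i)-\mathrm E\{\ell(X)r\}\Big]^2\le Cn^{-2\kappa}$$

*for every measurable $\ell$ with $|\ell|\le1$. In particular, $\mathcal R_n(\mathcal P)=O(n^{-\kappa})$.*

(b) *With $\lambda_0^2=\underline w/\bar\tau-1$, there is $c>0$ such that $\mathcal R_n(\mathcal P)\ge c\,n^{-\alpha(\lambda_0)}/\log n$ for all large $n$.*

The weights $\ell$ give group averages and linear projections of the frontier, or of inefficiency, on bounded covariates. Part (b) shows that the rate is polynomially slower than $n^{-1/2}$. It also shows that the best exponent tends to zero as the gap closes.

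### 2.4. Estimation with a continuous variance function

Now let $X\in[0,1]^d$ have any distribution. We call a coordinate of $\theta$ *continuous* if it is a function of $X$ with a prescribed modulus of continuity, which may tend to zero arbitrarily slowly. Separating bounds then need not be known.

**Theorem 2.3.** *Let $r$ be arbitrary in $[r_1,r_2]$, and let $0<c_1<c_2$.*

(a) *If $\mathcal P$ is the class in which $\sigma_v$ is continuous and $\sigma_u,\sigma_v\in[c_1,c_2]$, then $\mathcal R_n(\mathcal P)=O(n^{-\kappa})$ for some $\kappa>0$ that does not depend on $d$ or on the modulus.*

(b) *If $\mathcal P$ is the class in which $\sigma^2\in[c_1,c_2]$ is continuous and $\lambda\in[\lambda_0,\infty]$, with $\lambda_0>0$, then*

$$\mathcal R_n(\mathcal P)=n^{-\alpha(\lambda_0)+o(1)}.$$

(c) *If $\mathcal P$ is the class in which $\sigma_u,\sigma_v\in[c_1,c_2]$ are both continuous, then $\mathcal R_n(\mathcal P)=n^{-1/2+o(1)}$.*

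In all three cases the frontier may depend on omitted inputs in any bounded way.

## 3. Practical computations

### 3.1. Computation of the transformation

Let $\mathcal B$ be a compact box of types with $\max\tau<\min w$. After an affine change of $Y$, we may assume that $1\le r\le R$ and $w\le1$ on $\mathcal B$. The density $g_\theta$ of $Y$ given $\theta$ is then bounded, for a suitable $C_0$, by

$$\bar g(y)=C_0\{e^{-y^2/2-|y|}I(y<0)+e^{-y^2/4}I(y\ge0)\}.$$

Consider the convex problem

$$\inf_{\psi\in L^2(\bar g)}\Big\{\sup_{\theta\in\mathcal B}|\mathrm E_\theta\psi(Y)-r|+\varepsilon\Big(\int\psi^2\bar g\Big)^{1/2}\Big\}.\tag{3.1}$$

We set $\varepsilon=n^{-1/2}$ and let $\psi_n$ come within $\varepsilon$ of the infimum. This problem involves neither the data nor the covariates. The estimator in Theorem 2.2 is $\widehat T=n^{-1}\sum_i\{\psi_n(Y_i)-Y_i\}$.

### 3.2. Selection of local bounds

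For Theorem 2.3 we use a small constant $\delta$, a large constant $y_0$ and a finite list of boxes. These are specified in Section 6.4 and do not depend on $n$.

1. Divide $[0,1]^d$ into cubes on which each continuous coordinate of $\theta$ varies by at most $\delta$.
2. In each cube, estimate the continuous coordinates from the tail frequencies:
$$\widehat w=\frac{-y_0^2}{2\log\widehat{\mathrm P}(Y\le-y_0)},\qquad\widehat\tau=\frac{-y_0^2}{2\log\widehat{\mathrm P}(Y\ge y_0)}.$$
3. Select a box containing all admissible types whose continuous coordinates are within $3\delta$ of these estimates. If an estimate is undefined, select any box.
4. Average that box's $\psi_N(Y_i)$ over the $N$ observations in the cube, and truncate the result to $[r_1,r_2]$.
5. Combine the cubes with weights $N/n$ and subtract $\bar Y$.

## 4. Illustrations

On a rectangle of standard deviations, separation means

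$$\max\sigma_v^2-\min\sigma_v^2<\min\sigma_u^2.$$

Suppose $\sigma_u$ may lie anywhere in $[1,2]$. Mean inefficiency is identified if $\sigma_v\in[0.5,1]$, and is not identified if $\sigma_v\in[0.5,1.2]$. With homoscedastic noise, any positive lower bound on $\sigma_u$ suffices.

Some values of the exponent in Theorem 2.3(b) are:

| $\lambda_0$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\alpha(\lambda_0)$ | 0.15 | 0.27 | 0.39 | 0.46 | 0.49 |

The application in KPST has nine covariates, and its local estimates of $\lambda$ range from about 1 to 4. Maintaining $\lambda\ge1$ and continuity of $\sigma^2$ gives the exponent 0.39, even if the frontier and $\lambda$ depend on unrecorded characteristics of the banks.

KPST summarize inefficiency by averaging $\exp(\widehat u_i)$. When all three parameters vary unobserved, Proposition 2.1 shows that $\mathrm E(e^u)$ is not identified. Under separation the geometric mean $\exp\{\mathrm E(u)\}$ is identified, and it is a lower bound for $\mathrm E(e^u)$.

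## 5. Conclusions

In the normal–half-normal model, one cross-section can distinguish mean inefficiency from arbitrary bounded differences in technology. What is needed is a gap between the ranges of $\sigma_v^2$ and $\sigma^2$. Covariates help by creating this gap locally, and their number does not enter the exponents.

The results use the normal and half-normal forms in an essential way. We have not determined the exact exponent in Theorem 2.2 when $\underline w<\bar w$, nor in Theorem 2.3(a). The constants may be large, and finite-sample performance has not been studied.

## 6. Proofs

### 6.1. Notation and preliminary facts

Let $\varphi_t$ be the $\mathcal N(0,t)$ density. For a signed measure $\nu$ on types, write $\|\nu\|$ for its total variation norm, $\nu(r)=\int r\,d\nu$ and $f_\nu=\int g_\theta\,d\nu$. Constants $C$ never depend on $n$, $\varepsilon$ or $\nu$.

The density of $Y$ given $\theta$ is

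$$g_\theta(y)=2\varphi_w(y-r)\Phi\{-\lambda(y-r)/\sqrt w\},$$

where the last factor is $I(y<r)$ if $\tau=0$. Its moment generating function is

$$2e^{rz+wz^2/2}\Phi(-\sigma_uz)=e^{rz+wz^2/2}\Big\{1-c_0z\int_0^{\sigma_u}e^{-t^2z^2/2}dt\Big\}.\tag{6.1}$$

Inverting the right side gives

$$g_\theta(y)=\varphi_w(y-r)+\frac{c_0}2\int_\tau^w\varphi_t'(y-r)(w-t)^{-1/2}dt.\tag{6.2}$$

For $|r|\le R<y$, the density formula and (2.1) give

$$\Phi\Big(-\frac{y+R}{\sqrt w}\Big)\le\mathrm P_\theta(Y\le-y)\le2\Phi\Big(-\frac{y-R}{\sqrt w}\Big),\tag{6.3}$$

$$\mathrm P(\sigma_u|Z_1|\le1)\,\Phi\Big(-\frac{y+R+1}{\sqrt\tau}\Big)\le\mathrm P_\theta(Y\ge y)\le\Phi\Big(-\frac{y-R}{\sqrt\tau}\Big).\tag{6.4}$$

We use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). Let $\Omega\subset\mathbb C$ be open and connected, $\Sigma\subset\Omega$ a nondegenerate closed segment, and $\mathcal K\subset\Omega$ compact. There is $\beta\in(0,1)$ such that every bounded analytic $h$ on $\Omega$ satisfies

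$$\sup_{\mathcal K}|h|\le\big(\sup_\Sigma|h|\big)^\beta\big(\sup_\Omega|h|\big)^{1-\beta}.\tag{6.5}$$

The next lemma supplies perturbations that leave the law of $r$ unchanged.

**Lemma 6.1.** *Let $k$ have finite total variation $V(k)$ on $\mathbb R$ and vanish outside $[\tau_1,\tau_2]\subset[0,w)$. There is a signed measure $\Gamma_k$ on $[\tau_1,\tau_2]$, with total mass zero and $\|\Gamma_k\|\le C\sqrt w\,V(k)$, such that for all $r$,*

$$\int g_{(r,\tau,w)}\,\Gamma_k(d\tau)=\int k(t)\varphi_t'(\cdot-r)\,dt.$$

**Proof.** Take the Stieltjes measure of $(2/c_0)(w-\tau)^{1/2}k(\tau)$ and apply Fubini's theorem to (6.2). □

### 6.2. The modulus of continuity

For a box normalized as in Section 3.1, define

$$\omega(\varepsilon)=\sup\Big\{|\nu(r)|:\ \operatorname{supp}\nu\subset\mathcal B,\ \|\nu\|\le1,\ \int f_\nu^2/\bar g\le\varepsilon^2\Big\}.$$

Since $\omega\le R$, it suffices to prove the bounds below for small $\varepsilon$.

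**Lemma 6.2.** *The value of (3.1) is $\omega(\varepsilon)$.*

**Proof.** The objective in (3.1) is the supremum of

$$\nu(r)-\int\psi f_\nu+\int\psi\xi\bar g$$

over $\|\nu\|\le1$ and $\int\xi^2\bar g\le\varepsilon^2$. This set of pairs $(\nu,\xi)$ is convex and weak-star compact. By dominated convergence, $\theta\mapsto\mathrm E_\theta\psi$ is continuous. The displayed expression is therefore affine and continuous in each of $\psi$ and $(\nu,\xi)$, and the minimax theorem (Sion, 1958) lets us exchange infimum and supremum. The infimum over $\psi$ equals $\nu(r)$ if $f_\nu=\xi\bar g$, and $-\infty$ otherwise. □

**Lemma 6.3.** *Let $\mathcal B=[1,R]\times[0,1/b]\times[1/a,1]$, where $1\le a<b$.*

(a) *There is $\beta>0$ such that $\omega(\varepsilon)\le C\varepsilon^\beta$.*

(b) *Let $b=1+\lambda_0^2$ and $\gamma>0$. If $a$ is close enough to 1, depending only on $b$ and $\gamma$, then $\omega(\varepsilon)\le C\varepsilon^{2\alpha(\lambda_0)-\gamma}$.*

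**Proof.** Take $\nu$ as in the definition of $\omega(\varepsilon)$ and put $F(q)=f_\nu(-\sqrt{2q})$. The form of $\bar g$ gives

$$\int_0^\infty F(q)^2e^q\,dq\le C\varepsilon^2.\tag{6.6}$$

*The lower tail as a Laplace transform.* For $x>0$ we use Craig's (1991) formula and the Laplace transform of the Lévy density:

$$\Phi(-x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\phi)}d\phi,\qquad e^{-x\sqrt{2q}}=\int_0^\infty e^{-qt}\frac{x\,e^{-x^2/(2t)}}{\sqrt{2\pi t^3}}\,dt.$$

By the first, $2\varphi_w(y-r)-g_\theta(y)$ is, for $y<r$, a positive mixture of the functions $e^{-t_0(y-r)^2/2}$ with $t_0\ge(1+\lambda^2)/w=1/\tau\ge b$. The mixing measure has bounded mass and is zero if $\tau=0$. By the second,

$$e^{-t_0(\sqrt{2q}+r)^2/2}=e^{-t_0r^2/2}e^{-t_0q}e^{-t_0r\sqrt{2q}}$$

is the Laplace transform of a positive measure on $[t_0,\infty)$ with mass at most one. Taking $t_0=1/w$ gives, in particular,

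$$2\varphi_w(\sqrt{2q}+r)=\int_{1/w}^\infty e^{-qt}\,\frac r\pi(tw-1)^{-3/2}\exp\Big\{-\frac{r^2t}{2(tw-1)}\Big\}dt.$$

Consequently $F(q)=\int e^{-qt}\mu(dt)$ for a real signed measure $\mu$ on $[1,\infty)$ with $\|\mu\|\le C$. On $(a,b)$ this measure has density $\pi^{-1}(t-1)^{-3/2}P(t)$, where

$$P(t)=\int r\Big(\frac{t-1}{tw-1}\Big)^{3/2}\exp\Big\{-\frac{r^2t}{2(tw-1)}\Big\}\nu(d\theta).$$

With the principal branch of the power, $P$ is analytic on $\mathbb C\setminus[1,a]$. It is bounded, uniformly in $\nu$, outside every neighbourhood of $[1,a]$. Moreover,

$$P(0)=\nu(r).\tag{6.7}$$

*Proof of (a).* Let $S(\zeta)=\int(t-\zeta)^{-1}\mu(dt)$. For $\operatorname{Re}\zeta<0$ we have $S(\zeta)=\int_0^\infty e^{q\zeta}F(q)\,dq$, so (6.6) gives $|S(\zeta)|\le C\varepsilon$ there.

Put $t_*=(a+b)/2$ and $l=b-a$. In the integral defining $S$, replace the segment $[t_*-l/3,t_*+l/3]$ by the lower semicircle with the same endpoints. This is possible because the density of $\mu$ is analytic there. It continues $S$ from the upper half-plane to a uniformly bounded analytic function on the connected set

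$$\{\operatorname{Re}\zeta<0\}\cup\{\operatorname{Im}\zeta>l/8\}\cup\{|\zeta-t_*|<l/4\}.$$

By (6.5), this continuation is $O(\varepsilon^{\beta_1})$ on $\Sigma=[t_*-l/8,t_*+l/8]$, for some $\beta_1>0$.

Stieltjes inversion gives $\operatorname{Im}S(t+i0)=(t-1)^{-3/2}P(t)$ on $\Sigma$. Hence $|P|\le C\varepsilon^{\beta_1}$ on $\Sigma$. Now apply (6.5) to $P$ on the set of points at distance greater than $\min(1,l)/4$ from $[1,a]$. This gives $|P(0)|\le C\varepsilon^{\beta_1\beta_2}$ for some $\beta_2>0$, and (6.7) proves (a).

*Proof of (b).* Write $\alpha=\alpha(\lambda_0)$ and

$$A(t)=\arccos\frac{2t-1}{2b-1},\qquad\text{so that }A(1)=\pi\alpha.\tag{6.8}$$

Choose $\eta\in(0,1/2)$ with $1+2\eta<b$ and $A(1+2\eta)\ge\pi(\alpha-\gamma/4)$. Let $\rho\in(0,\eta/2]$, to be fixed below, and suppose $a\le1+\rho/2$. Set

$$K=\frac2\pi\log\frac1\varepsilon,\qquad J=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1/(2\rho))}\Big\rceil,$$

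so that $(2\rho)^J\le\varepsilon$.

Expand $P(t)=\sum_{j\ge0}p_j(t-1)^{-j}$. The coefficients are real, and Cauchy's estimate gives $|p_j|\le C\rho^j$. Here and below $C$ may depend on $\rho$. Put

$$Q(t)=\sum_{j=0}^Jp_j(t-1)^{J-j},\qquad\|p\|=\sum_{j=0}^J|p_j|.$$

Summing geometric series gives

$$|P(0)|\le\|p\|+C\rho^J,\qquad|(t-1)^JP(t)-Q(t)|\le C\rho^J\quad(t\ge1+2\rho).\tag{6.9}$$

We test $\mu$ against

$$h(t)=\cosh\{KA(t)\}\,Q(t)(t-1)^Jt^{-2J-1}.$$

Because $\cosh$ is even, the first factor is analytic across $[b,\infty)$, where its modulus is at most one. On $\operatorname{Re}t\ge1/2$ we have $0\le\operatorname{Re}A\le\pi/2$, so its modulus is at most $1/\varepsilon$. On that half-plane also $|t-1|\le|t|$ and $|Q(t)|\le\|p\|(2|t|)^J$. Thus

$$|h(t)|\le\frac{2^J\|p\|}{\varepsilon|t|}.$$

By the Paley–Wiener theorem, $h(t)=\int_0^\infty e^{-qt}\xi(q)\,dq$ with $\int|\xi|^2e^{-q}dq\le4^J\|p\|^2/\varepsilon^2$. Together with (6.6), this gives

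$$\Big|\int h\,d\mu\Big|=\Big|\int\xi F\,dq\Big|\le C2^J\|p\|.$$

On $[b,\infty)$ we have $|h|\le2^J\|p\|$. On $[1,1+2\rho]$ we have $|h|\le\varepsilon^{-1}(2\rho)^J\|p\|\le\|p\|$. On the interval in between, insert the density of $\mu$ and replace $(t-1)^JP$ by $Q$. By (6.9), this replacement changes the integral by at most $C\|p\|$. We obtain

$$\int_{1+2\rho}^b\cosh\{KA(t)\}\,Q(t)^2\,t^{-2J-1}(t-1)^{-3/2}dt\le C2^J\|p\|.$$

The integrand is nonnegative, so we may restrict the integral to $[1+\eta,1+2\eta]$. There, $\cosh(KA)\ge\frac12\varepsilon^{-2\alpha+\gamma/2}$. The coefficients of the orthonormal Legendre polynomials of this interval grow at most geometrically with the degree. Expanding $Q$ in them gives

$$\int_{1+\eta}^{1+2\eta}Q^2\ge B^{-J-1}\|p\|^2,$$

where $B$ depends only on $\eta$. It follows that $\|p\|\le CB_1^J\varepsilon^{2\alpha-\gamma/2}$, with $B_1$ also depending only on $\eta$.

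Finally, choose $\rho$ so that $\log B_1/\log(1/(2\rho))\le\gamma/2$. Then $B_1^J\le B_1\varepsilon^{-\gamma/2}$, and (6.7) and (6.9) prove (b). □

**Lemma 6.4.** *Let $0<\tau_0<w_0<1$ and $\gamma>0$. For small enough $\rho$, the box $[1,R]\times[\tau_0-\rho,\tau_0+\rho]\times[w_0-\rho,w_0+\rho]$ has $\omega(\varepsilon)\le C\varepsilon^{1-3\gamma}$.*

**Proof.** Put $s_0^2=w_0-\tau_0$ and $M(z)=2e^{s_0^2z^2/2}\Phi(-s_0z)$. By (6.1),

$$e^{-\tau_0z^2/2}\int e^{zy}f_\nu(y)\,dy=P_1(z)M(z)+P_2(z),$$

where

$$P_1(z)=\int e^{rz+(w-w_0)z^2/2}d\nu,\qquad P_2(z)=c_0z\int\!\!\int_{\sigma_u}^{s_0}e^{rz+(w-t^2-\tau_0)z^2/2}dt\,d\nu.$$

In the last integral $|w-t^2-\tau_0|\le\rho$. Hence

$$G(x):=\max_{|z|\le x}\max\{|P_1(z)|,|P_2(z)|\}\le Ce^{\rho x^2}.$$

By the Cauchy–Schwarz inequality, $|P_1M+P_2|\le C_1\varepsilon e^{2z^2}$ for real $z$, where we take $C_1\ge1$.

Let $L=\log(1/\varepsilon)$ and $x^2=\gamma L$. Suppose that $G(4x)>C_1\varepsilon e^{3x^2}$. On $[-x,-x/2]$ we have $M\ge e^{s_0^2x^2/8}$, and so $|P_1|\le2G(4x)e^{-s_0^2x^2/8}$. Apply (6.5) in the disc $|z|<4x$. By scaling, there is an absolute constant $\beta\in(0,1)$ such that

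$$|P_1(z)|\le2G(4x)e^{-\beta s_0^2x^2/8}\qquad(|z|\le x).$$

On $[x/2,x]$ we have $0<M\le1$, and so $|P_2|\le3G(4x)e^{-\beta s_0^2x^2/8}$. A second use of (6.5) gives

$$\log G(4x)-\log G(x)\ge\beta^2s_0^2\gamma L/8-\log3.$$

On the other hand, $\log G(x)$ is convex in $\log x$ by Hadamard's three-circles theorem. Comparing the radii $x$, $4x$ and $x/\sqrt\rho$, and using $G(4x)\ge\varepsilon$, we get

$$\log G(4x)-\log G(x)\le\frac{\log4}{\log\{1/(4\sqrt\rho)\}}\{(1+\gamma)L+\log C\}.$$

For a small fixed $\rho$, these two bounds are incompatible when $L$ is large. Therefore $G(4x)\le C_1\varepsilon^{1-3\gamma}$. Since $\nu(r)=P_1'(0)$, Cauchy's estimate completes the proof. □

### 6.3. Proofs of Theorem 2.1 and Proposition 2.1

**Proof of Theorem 2.1(a).** By (6.4), $-y^2/\{2\log\mathrm P(Y\ge y)\}$ tends, as $y\to\infty$, to the largest $\tau$ in the support. The ratio is read as zero when the probability vanishes.

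The two laws therefore have the same largest $\tau$. After an affine change of $Y$, both are supported in one box of the form used in Lemma 6.3. Half their difference is a measure $\nu$ with $\|\nu\|\le1$ and $f_\nu=0$. Letting $\varepsilon\to0$ in Lemma 6.3(a) gives $\nu(r)=0$. Finally, $\mathrm E(u)=\mathrm E(r)-\mathrm E(Y)$. □

**Proof of Theorem 2.1(b).** The projection $\mathcal V$ of $\mathcal O$ on the $\tau$-axis is an open interval. Choose $(\tau_0,w_0)\in\mathcal O$ with $w_0<\sup\mathcal V$. Choose a smooth probability density $k_0$, supported near $w_0$, with $\{\tau_0\}\times\operatorname{supp}k_0\subset\mathcal O$ and $\operatorname{supp}k_0\subset\mathcal V$. Let $\chi$ be a smooth probability density with compact support in $(r_1,r_2)$, and put

$$\nu_1=\chi'(r)\,dr\otimes\delta_{\tau_0}\otimes k_0(w)\,dw.$$

This measure has total mass zero and $\nu_1(r)=-1$. By (6.2),

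$$f_{\nu_1}=\chi*\int k_0(t)\varphi_t'\,dt+\chi'*\int k_1(t)\varphi_t'\,dt,$$

where

$$k_1(t)=\frac{c_0}2I(t>\tau_0)\int_0^\infty k_0(t+x)x^{-1/2}dx.$$

Both $k_0$ and $k_1$ have finite variation and compact support in $\mathcal V$. A finite smooth partition of unity splits them into pieces, each supported in a closed interval $U$ with $U\times\{w_U\}\subset\mathcal O$ for some $w_U$.

Apply Lemma 6.1 to each piece and integrate over $r$ against $\chi$ or $\chi'$. This gives a measure $\nu_2$, compactly supported in $[r_1,r_2]\times\mathcal O$, with $f_{\nu_2}=f_{\nu_1}$ and zero $r$-marginal. The positive and negative parts of $\nu_1-\nu_2$, once normalized, are the required laws.

It remains to pass to the functional submodel. Divide $[0,1]^d$ into $N$ cells of equal volume, and draw the value of $\theta(\cdot)$ on each cell independently from a law $\Pi$. With probability at least $1-n^2/N$, no two observations share a cell. On that event the sample is distributed as if the types were i.i.d. from $\Pi$ and independent of the covariates.

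As $N\to\infty$ with $n$ fixed, $T$ also converges in mean square to $c_0\int\sigma_u\,d\Pi$. Every two-point risk bound for mixing laws therefore carries over to the functional submodel. In particular, the risk here is bounded away from zero. □

**Proof of Proposition 2.1.** Use the coordinates $(r,s,\tau)$ with $s=\sigma_u$. The function $M=\mathrm Ee^{-zs|Z_1|}$ satisfies $\partial_sM=sz^2M-c_0z$, and hence $\partial_s^2M=z^2(M+s\partial_sM)$. The moment generating function of $Y$ is $e^{rz+\tau z^2/2}M$. Therefore $\mathcal Dg_\theta=0$, where

$$\mathcal D=\partial_s^2-2\partial_\tau-2s\,\partial_\tau\partial_s.$$

Equations of this kind for skew-normal densities appear in Ho and Nguyen (2019).

Take a smooth bump $\eta\ge0$ concentrated near the given type, and let $\nu$ have density $\mathcal D^*\eta$, where $\mathcal D^*$ is the formal adjoint. Integration by parts gives $\int d\nu=0$, $f_\nu=0$ and $\int h(s)\,d\nu=\int\eta h''\ne0$. The normalized positive and negative parts of $\nu$ prove (a).

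For exponential inefficiency, the moment generating function is $e^{rz+\tau z^2/2}/(1+sz)$. It is annihilated by $\mathcal D=\partial_r+\partial_s+s\,\partial_r\partial_s$, whereas $\mathcal Ds=1$. The same construction proves (b). □

### 6.4. Upper bounds in Theorems 2.2 and 2.3

The two terms in (3.1) bound the bias and the standard deviation of $n^{-1}\sum_i\ell(X_i)\psi_n(Y_i)$. By Lemma 6.2, its root mean squared error is at most $\omega(n^{-1/2})+n^{-1/2}$. Lemma 6.3(a) now gives Theorem 2.2(a).

For Theorem 2.3, let $\mathcal W$ be the compact range of the continuous coordinates. These are $\tau$ in (a), $w$ in (b), and $(\tau,w)$ in (c). Fix a small $\gamma>0$. Each point of $\mathcal W$ has a neighbourhood whose admissible types lie in a box with $\omega(\varepsilon)\le C\varepsilon^{2\kappa}$, after normalization:

- In (a), $|\tau-\tau_0|<c_1^2/4$ implies $w\ge\tau_0+3c_1^2/4$. Lemma 6.3(a) gives some $\kappa>0$.
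- In (b), scale the largest $w$ in the neighbourhood to one. Then $\tau\le1/(1+\lambda_0^2)$, and Lemma 6.3(b) gives $\kappa=\alpha(\lambda_0)-\gamma$.
- In (c), Lemma 6.4 gives $\kappa=1/2-\gamma$.

Take a finite subcover and its smallest $\kappa$, which we may assume is at most $1/2$. This defines the list of boxes. Choose $\delta$ so that every subset of $\mathcal W$ with diameter at most $6\delta$ in the maximum norm lies in one of the neighbourhoods.

By (6.3) and (6.4), we can fix $y_0$ so large that the population versions of the tail estimates are within $2\delta$ of every value of the corresponding coordinate on the cube. The tail probabilities involved are bounded away from zero and one, uniformly over the class.

Condition on the cubes to which the observations belong, and consider a cube with $N\ge1$ observations. By Hoeffding's inequality, the selected box contains all types in that cube with probability at least $1-Ce^{-N/C}$. The squared error of the cube's estimate is at most the sum of the squared errors for the finitely many boxes with this property, plus $(r_2-r_1)^2$ times the indicator of failure. Its expectation is thus at most $CN^{-2\kappa}$.

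The number of cubes is fixed, and $(N/n)N^{-\kappa}\le n^{-\kappa}$. The cube frequencies and $\bar Y$ contribute $O(n^{-1/2})$. Hence $\mathcal R_n=O(n^{-\kappa})$. Since $\gamma$ was arbitrary, the upper bounds follow. □

### 6.5. Lower bounds in Theorems 2.2 and 2.3

For Theorem 2.3(c), compare two constant types whose values of $\sigma_u$ differ by $n^{-1/2}$. Their squared Hellinger distance is $O(1/n)$, so $\mathcal R_n\ge cn^{-1/2}$.

For Theorems 2.2(b) and 2.3(b), it suffices after rescaling to consider $w=1$ and $0\le\tau\le1/b$, where $b=1+\lambda_0^2$. Write $\alpha=\alpha(\lambda_0)$, and let $n$ be large. Put

$$K=\pi^{-1}\log n,\qquad\delta_n=e^{-K\pi(1/2-\alpha)}=n^{\alpha-1/2}.$$

*Step 1: approximating $e^{-q}$ by faster exponentials.* With $A$ as in (6.8), define for $q>0$

$$\Delta(q)=\frac1{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}e^{-q\zeta}\,\frac{e^{-K\{A(\zeta)-A(1)\}}}{\zeta^3(1-\zeta)}\,d\zeta.$$

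On the line of integration $\operatorname{Re}A=\pi/2$. A direct bound and Plancherel's theorem give

$$|\Delta(q)|\le C\delta_ne^{-q/2},\qquad\int_0^\infty\Delta(q)^2e^qdq\le C\delta_n^2.\tag{6.10}$$

Move the contour to the right, where $\operatorname{Re}A\ge0$. It crosses the pole at 1 and wraps around the cut $[b,\infty)$. This gives

$$\Delta(q)=e^{-q}-\int_b^\infty e^{-qt}m(t)\,dt,\qquad m(t)=\frac{n^\alpha}{\pi t^3(t-1)}\sin\Big(K\operatorname{arccosh}\frac{2t-1}{2b-1}\Big).$$

Set $m=0$ below $b$. Differentiation shows that

$$\int|m|+V(tm)+V(t^{3/2}m)\le CKn^\alpha.\tag{6.11}$$

*Step 2: approximating one density.* Let $g_*=g_{(0,1/b,1)}$, $q=y^2/2$ and $e_n(y)=c_0I(y<0)\Delta(q)$. We have

$$\sqrt{2\pi}\,g_*(y)=e^{-q}-\frac{c_0y}2\int_1^be^{-qt}(t-1)^{-1/2}dt,$$

$$\sqrt{2\pi}\,e_n(y)=\Delta(q)\Big(1-\frac y{|y|}\Big),\qquad\frac1{|y|}=\frac{c_0}2\int_0^\infty e^{-qt}t^{-1/2}dt.$$

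Subtract, using the convolution rule for Laplace transforms. All contributions from $t<b$ cancel. The change of variable $\tau=1/t$ then gives

$$g_*-e_n=\int_0^{1/b}\{k_0(\tau)\varphi_\tau+k_1(\tau)\varphi_\tau'\}\,d\tau,\tag{6.12}$$

where now, for $t\ge b$,

$$k_0(1/t)=t^{3/2}m(t),\qquad k_1(1/t)=\frac{c_0}2t^{1/2}\Big\{\int_b^t\frac{m(x)}{\sqrt{t-x}}\,dx-\frac1{\sqrt{t-1}}\Big\}.$$

Extend $k_0$ and $k_1$ by zero. Both have total variation at most $CKn^\alpha$. For $k_0$ this is (6.11). For $k_1$, note that $\{t/(t-1)\}^{1/2}$ is bounded and monotone on $[b,\infty)$, and that

$$t^{1/2}\int_b^t\frac{m(x)}{\sqrt{t-x}}\,dx=\int_b^tm(x)\,dx+\int_0^1tx\,m(tx)\,\frac{(1-x)^{-1/2}-1}x\,dx.$$

The last fraction is integrable, and $t\mapsto tx\,m(tx)$ has variation $V(tm)$ for each $x$. So (6.11) applies again.

*Step 3: the two mixing laws.* Let $\chi$ be a smooth probability density with compact support in $(r_1,r_2)$. Using Lemma 6.1 with $w=1$, define a measure in $(r,\tau)$ by

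$$\nu=\chi'(r)\,dr\otimes\delta_{1/b}-\chi(r)\,dr\otimes\Gamma_{k_0}-\chi'(r)\,dr\otimes\Gamma_{k_1}.$$

It has total mass zero, $\nu(r)=-1$ and $\|\nu\|\le H_n:=CKn^\alpha$. By (6.12), $f_\nu=\chi'*e_n$. Hence, by (6.10),

$$c_0\int\sigma_u\,d\nu=\nu(r)-\int yf_\nu(y)\,dy=-1+\int e_n=-1+O(\delta_n).$$

Let $\chi_0$ be the uniform density on $[r_1,r_2]$, and let $\Pi_0=\chi_0(r)\,dr\otimes\delta_{1/b}$. With $\nu_\pm$ the positive and negative parts of $\nu$, define the probability laws

$$\Pi_\pm=\frac{\nu_\pm}{H_n}+\Big(1-\frac{\|\nu\|}{2H_n}\Big)\Pi_0.$$

Their mean inefficiencies differ by $(1+o(1))/H_n$. Both induced densities of $Y$ are at least $\frac12\chi_0*g_*$.

Since $|\chi'|\le C\chi_0$, the Cauchy–Schwarz inequality gives

$$(\chi'*e_n)^2\le C(\chi_0*g_*)\{\chi_0*(e_n^2/g_*)\}.$$

Also $g_*\ge\varphi_1$ on $y<0$. By (6.10), the chi-squared divergence between the two induced densities is therefore at most

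$$\frac C{H_n^2}\int\frac{e_n^2}{g_*}\le\frac C{H_n^2}\int_0^\infty\Delta(q)^2e^qq^{-1/2}dq\le\frac{C\delta_n^2}{H_n^2}\le\frac C{nK^2}.$$

The total variation distance between the two laws of the sample thus tends to zero. The two-point bound (Tsybakov, 2009, Chapter 2) gives

$$\mathcal R_n\ge\frac c{H_n}\ge\frac{c'\,n^{-\alpha}}{\log n}.$$

The argument at the end of the proof of Theorem 2.1(b) transfers this bound to the functional submodel. □
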